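# A complete graphical criterion for uniform consistency in causal models with bounded densities

Claude

*Autonomous unpublished manuscript*

## Summary

A causal effect can be identified and yet have no uniformly consistent estimator. One measured continuous confounder is enough, unless there is smoothness or randomisation (Robins & Ritov, 1997; Robins et al., 2003). We determine when this happens in any given directed acyclic graph with hidden common causes. The treatments and outcome are binary, and all conditional densities of observed variables given their parents are bounded above and away from zero. A mechanism may be Hölder continuous in any specified continuous arguments or, if it has no hidden parent, known by design.

Add a hidden common cause for two variables whenever their mechanisms are unknown and unrestricted in the same continuous argument. We prove that uniformly consistent estimators and tests exist if and only if the effect is identified in the resulting graph. Without smoothness assumptions, either the effect can be estimated uniformly at rate $n^{-1/2}$ or it cannot be estimated uniformly at all.

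For variables with many levels, the same construction gives a number $K^*$, computable in polynomial time. For a fixed graph and a fixed small error, the required sample size lies between constant multiples of $\sqrt{K^*}$ and $K^*$. Neither exponent can be improved over all graphs, and finding the exact exponent is NP-hard.

*Some key words:* Causation; Confounding; Curse of dimensionality; Directed acyclic graph; Identification; Randomisation.

## 1. Introduction

Robins et al. (2003) showed that causal procedures based on faithfulness can be pointwise consistent without being uniformly consistent, so that no sample size guarantees an accurate answer. They also noted that measuring every confounder does not settle the matter. If a confounder is continuous or has very many levels, uniform consistency fails again. It is restored by smoothness of either the treatment or the outcome mechanism, or by randomisation.

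These observations concern a graph with three vertices. For identification there is a complete theory, valid for every graph (Tian & Pearl, 2002; Shpitser & Pearl, 2006; Huang & Valtorta, 2006), but it takes the distribution of the observed variables as known. This paper gives the corresponding theory for samples, assuming a given graph and bounded conditional densities. The principle is that two unknown mechanisms behave as if confounded when their common arguments take too many values. The total number of values taken by the arguments of one mechanism does not enter the criterion.

The closest negative result is that of Robins & Ritov (1997), whose device of drawing a mechanism at random on a fine partition we use; see also Shah & Peters (2020). Maclaren & Nicholson (2019) discuss the general difference between identifiability and estimability. For a single discrete confounder, Zeng et al. (2024) find the minimax risk up to logarithmic factors, which is sharper than our bounds for that graph.

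On the positive side, Jung et al. (2021) and Bhattacharya et al. (2022) construct estimators for large classes of graphs, assuming that nuisance functions can be estimated well. Bhattacharyya et al. (2020) give finite-sample bounds for discrete variables, with exponents that grow with the number of parents. We know of no earlier necessary and sufficient condition for general graphs.

Section 2 describes the model and the criterion, and § 3 gives examples. The main theorem is in § 4. Rates and confidence intervals are treated in § 5, and exact sample sizes in § 6. Section 7 contains remarks. Proofs are in the Appendix.

## 2. The model

### 2·1. Mechanisms

Let $G$ be a directed acyclic graph with a set $V$ of $p$ observed vertices. The hidden variables $U$ have no parents, are mutually independent and have arbitrary distributions. Each observed variable $X_v$ either has $k_v\geq2$ levels or takes values in $[0,1]$. In the second case we call it 'continuous' and put $k_v=\infty$. Integrals over observed variables are taken with respect to uniform probability measures, whose product is $\mu$.

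The 'mechanism' $f_v$ is the conditional density of $X_v$ given its observed and hidden parents. Its 'arguments' are $v$ and the observed parents of $v$. Fix $L>1$ and $\alpha\in(0,1]$.

*Assumption* 1. For every $v\in V$, $L^{-1}\leq f_v\leq L$.

*Assumption* 2. A specified, possibly empty, set of continuous arguments of each $f_v$ is 'smooth': changing one of them by $h$ changes $f_v$ by at most $L|h|^\alpha$. All other arguments, including the discrete ones, are 'rough', and form the set $r(v)$.

*Assumption* 3. The vertices in a specified, possibly empty, set $R\subset V$ are 'randomised': they have no hidden parents, and their mechanisms are known.

A 'model' is any choice of mechanisms and hidden distributions satisfying these assumptions. A mechanism may ignore some of its parents, so subgraphs of $G$ are included. We observe $n$ independent copies of $X_V$. Procedures may use the mechanisms of $R$, and uniformity is over all models.

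Let $A\subset V$ be a set of binary treatments and let $Y\notin A$ be a binary outcome. The causal effect is
$$\theta=\operatorname{pr}\{Y=1\mid \mathrm{do}(A=1)\}-\operatorname{pr}\{Y=1\mid \mathrm{do}(A=0)\},$$
where $\mathrm{do}(A=a)$ sets every treatment to $a$.

For $T\subset V$ define $Q[T]=E_U\prod_{v\in T}f_v$. This function lies between $L^{-p}$ and $L^p$, and the observed density is $Q[V\setminus R]\prod_{v\in R}f_v$. We have
$$\int Q[T]\,dx_v=Q[T\setminus\{v\}]\tag{1}$$
if $v\in T$ has no child in $T$, and
$$Q[T_1\cup T_2]=Q[T_1]\,Q[T_2]\tag{2}$$
if $T_1$ and $T_2$ are disjoint and have no common hidden parent.

Let $D$ consist of $Y$ and the observed vertices with a directed path to $Y$ that contains no treatment. Applying (1) repeatedly to the interventional density $Q[V\setminus A]$ gives
$$\theta=\int\gamma\,Q[D\setminus R]\,d\mu,\qquad \gamma=2^{|A|}\{I(x_A=1)-I(x_A=0)\}\,I(x_Y=1)\prod_{v\in D\cap R}f_v.\tag{3}$$
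The function $\gamma$ is known, and $|\gamma|\leq(2L)^p$.

### 2·2. Hedges

Draw a bidirected edge $v\leftrightarrow w$ when $v$ and $w$ have a common hidden parent. A set is 'connected' if it is connected by bidirected edges within it. The 'districts' of a set are its connected components.

A 'hedge' is a pair $(S,F)$ such that $S$ is a district of $D$, the set $F\supsetneq S$ is connected, and every vertex of $F\setminus S$ has a child in $F$. The completeness theorems cited in § 1 say that the interventional distribution of $Y$ is identified if and only if there is no hedge. Our proofs use only the definition.

Since $S$ is a district of $D$, a hedge has $F\not\subset D$. Adding bidirected edges therefore preserves the existence of a hedge: if $S'$ is the new district containing $S$, then $(S',F\cup S')$ is a hedge.

For a district $S\subset D\setminus R$, start from $T=V\setminus R$ and repeat either of these steps while possible:

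(a) delete a vertex of $T\setminus S$ that has no child in $T$;

(b) if $T$ is not connected, replace it by its district containing $S$.

If this 'reduction' stops at $T\neq S$, then $(S,T)$ is a hedge. Conversely, a hedge $(S,F)$ contains no randomised vertex, and neither step removes a vertex of $F$. Thus there is no hedge if and only if every reduction reaches its district.

### 2·3. The criterion

For distinct $v,w\notin R$, the number of common levels of their mechanisms is
$$K(v,w)=\prod_{z\in r(v)\cap r(w)}k_z .$$

**Definition 1.** *For $1\leq t<\infty$, form $G_t$ from $G$ by adding $v\leftrightarrow w$ whenever $v,w\notin R$ and $K(v,w)>t$. The critical number of levels $K^*$ is the least $t$ for which $G_t$ has no hedge, and is $\infty$ if there is no such $t$.*

Only $t=1$ and the finite values of $K(v,w)$ need be tried, so $K^*$ can be computed in polynomial time.

For large $t$, the graph $G_t$ equals a fixed graph $G^c$. Its added edges join the unknown mechanisms that are rough in a common continuous variable. Hence $K^*<\infty$ if and only if $G^c$ has no hedge.

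## 3. Some key examples

In these examples 'estimable' means that a uniformly consistent estimator exists under Assumptions 1–3. The conclusions follow from § 4.

*Example* 1: *A measured confounder.* Let $Z\to A\to Y$ and $Z\to Y$. If $Z$ has $k$ levels, then $K^*=2k$. If $Z$ is continuous, $G^c$ has a hedge exactly when the mechanisms of $A$ and $Y$ are both unknown and rough in $Z$. This recovers the observations recalled in § 1.

*Example* 2: *A continuous mediator.* Let $A\to Z\to Y$ and $A\leftrightarrow Y$, with $Z$ continuous and $R=\varnothing$. The front-door formula identifies $\theta$. If $f_Z$ and $f_Y$ are both rough in $Z$, the added edge $Z\leftrightarrow Y$ creates a hedge. The effect is therefore estimable if and only if one of these two mechanisms is smooth in $Z$.

*Example* 3: *Sequential treatments.* Take the complete graph on $Z_1,A_1,\ldots,Z_m,A_m,Y$, in that order, with continuous $Z_j$ and no hidden variables. Suppose each mechanism is known, smooth in all its continuous arguments, or unrestricted. The unrestricted mechanisms form a clique in $G^c$. The effect is estimable if and only if no unrestricted treatment mechanism precedes an unrestricted covariate or outcome mechanism. This pattern is familiar as a sufficient condition from multiple robustness (Molina et al., 2017). Here it is also necessary.

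*Example* 4: *Adjustment without matching strata.* Let $A\to Y$, and let there be $d$ paths $A\leftarrow Z_j\to W_j\to Y$. Each $Z_j$ and $W_j$ has $k$ levels, and no mechanism is known. Every valid adjustment set has at least $k^d$ strata, and both $f_A$ and $f_Y$ have at least $k^d$ free parameters. Nevertheless $K^*=k$, so for fixed $d$ and fixed accuracy $O(k)$ observations suffice. When $d\geq3$ and $k$ is large, it is unlikely that any two of them fall in the same stratum.

## 4. Existence of uniformly consistent procedures

Let $n^*(\varepsilon)$ be the least $n\geq1$ for which some estimator satisfies $\operatorname{pr}(|\hat\theta-\theta|>\varepsilon)\leq\varepsilon$ in every model, with $n^*(\varepsilon)=\infty$ if there is none. A uniformly consistent estimator exists if and only if $n^*(\varepsilon)$ is finite for every $\varepsilon>0$.

Our tests always accept or reject. A sequence of tests of $\theta=0$ is uniformly consistent if its error probabilities tend to zero uniformly over $\theta=0$ and, for each $\varepsilon>0$, uniformly over $|\theta|\geq\varepsilon$.

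**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

(i) *For every $\varepsilon>0$ there is a finite $C$, depending only on $p$, $L$, $\alpha$ and $\varepsilon$, such that $n^*(\varepsilon)\leq CK^*$.*

(ii) *There are $c>0$ and $\varepsilon_0\in(0,\tfrac12]$, depending only on $p$ and $L$, with the following property. If $n<c\sqrt{K^*}$, the two maximal error probabilities of any test of $\theta=0$ against $\theta\geq\varepsilon_0$ sum to at least $\tfrac34$. If $K^*=\infty$, they sum to at least $1$ for every $n$.*

*Consequently, for $\varepsilon<\varepsilon_0/2$,*
$$c\sqrt{K^*}\leq n^*(\varepsilon)\leq CK^*.$$

The constants do not depend on the numbers of levels. When those numbers are fixed, we obtain the complete criterion.

**Corollary 1.** *Under Assumptions 1–3, with fixed numbers of levels, the following are equivalent:*

(i) *$G^c$ has no hedge;*

(ii) *there is a uniformly consistent estimator of $\theta$;*

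(iii) *there is a uniformly consistent test of $\theta=0$;*

(iv) *there are intervals with coverage at least $95\%$ in every model whose maximal length tends to zero.*

Indeed, Theorem 1(i) shows that (i) implies (ii). Thresholding the estimator, or centring an interval on it, gives (iii) and (iv). Each of (ii)–(iv) yields a test that would contradict Theorem 1(ii) if $K^*$ were infinite.

*Remark* 1. If $G$ itself has no hedge, the identifying formula is built from the observed density by integration, multiplication and division. It is $L^1$-continuous under Assumption 1, so substituting a truncated histogram is pointwise consistent. Thus pointwise consistency holds and uniform consistency fails whenever $G^c$ has a hedge and $G$ does not.

*Remark* 2. Procedures that ignore the randomisation probabilities are governed by the criterion with $R=\varnothing$. Comparing the two criteria identifies all problems in our class where these probabilities are indispensable, as they are in Robins & Ritov (1997).

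## 5. Confidence intervals and point estimates

The constant in Theorem 1(i) comes from a compactness argument. With fixed numbers of levels there is also an explicit estimator.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $G^c$ has no hedge. There is an estimator with*
$$E|\hat\theta-\theta|\leq Cn^{-\beta}$$
*in every model. Here $\beta>0$ depends only on $p$ and $\alpha$, while $C$ may also depend on $L$ and the numbers of levels of the discrete variables. If no argument is assumed smooth, one may take $\beta=\tfrac12$.*

By Markov's inequality, $\hat\theta\pm20Cn^{-\beta}$ has coverage at least $95\%$ at every sample size. Without smoothness there are therefore two possibilities. Either valid intervals of length $O(n^{-1/2})$ exist, or no test has worst-case power above its size against $\theta\geq\varepsilon_0$.

The estimator recovers each district by weighting. It then combines the districts by evaluating the known mechanisms at arguments taken from different observations.

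## 6. The exact sample size

One might hope to close the gap between $\sqrt{K^*}$ and $K^*$ by a more refined, but still tractable, criterion. The next result shows the obstacle.

Let $H$ be an undirected graph on $\{1,\ldots,m\}$ with at least one edge and with chromatic number $\chi$. Form a causal graph with a randomised root $Z$ having $k$ levels, binary variables $W_1,\ldots,W_m$, and arrows $Z\to W_i\to Y$. For each edge $e=\{i,j\}$ with $i<j$, add a binary treatment $A_e$, a hidden variable $U_e$, and arrows
$$W_i\leftarrow U_e\to A_e\to W_j .$$
Take $R=\{Z,Y\}$.

**Theorem 3.** *For this graph, $K^*=k$. Under Assumptions 1–3, for every sufficiently small $\varepsilon>0$,*
$$c\,k^{1-1/\chi}\leq n^*(\varepsilon)\leq C\,k^{1-1/\chi}.$$
*The positive constants and the range of $\varepsilon$ do not depend on $k$.*

Taking $\chi=2$ and letting $\chi$ grow shows that neither exponent in Theorem 1 can be improved over all graphs. Three-colourability is NP-complete (Garey et al., 1976), so it is NP-hard to decide from a causal graph whether $O(k^{2/3})$ observations suffice for every fixed accuracy.

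The reason for the exponent is that one observation can inform us jointly only about variables $W_i$ that are pairwise nonadjacent in $H$. The effect depends on all of them. We must therefore wait for $\chi$ observations with the same value of $Z$.

## 7. Remarks

The criterion can be used in planning a study. Randomising a variable removes all added edges at that vertex, and a smoothness assumption may remove some of them. Uniform consistency holds precisely when the remaining edges form no hedge.

The restriction to a binary outcome is mild. To study the mean of a known bounded function $\phi$ of observed variables other than the treatments, add a randomised binary outcome whose success probability is $\frac12$ plus a small multiple of $\phi$. The criterion then concerns uniformity over $\phi$ as well.

Three limitations remain. Assumption 1 is a strong form of positivity, and our proof for Example 4 uses its upper bound as well as its lower bound. The graph is fixed, and we do not control the dependence on $p$. Finally, Theorem 1(i) gives no explicit dependence on $\varepsilon$, and we do not claim that $\beta$ in Theorem 2 is optimal when smoothness is used.

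## Appendix

### Proofs

We begin with a fact from the theory of hypergraph limits (Tao, 2007; Elek & Szegedy, 2012), whose short proof we include.

Let $\mu_1,\mu_2,\ldots$ be product probability measures with the same finite set of coordinates. Fix a free ultrafilter on the positive integers. For a uniformly bounded sequence $h=(h_m)$ of measurable functions, put $Eh=\lim\int h_m\,d\mu_m$, with the limit taken along the ultrafilter. By the Gelfand and Riesz representation theorems, these sequences may be regarded as bounded random variables on one probability space. Sums, products, inequalities and $E$ are preserved.

A 'complex' $\mathcal A$ is a nonempty family of sets of coordinates that is closed under taking subsets. An '$\mathcal A$-product' is a function $\prod_{T\in\mathcal A}\phi_T(x_T)$ with $|\phi_T|\leq1$, or a sequence of such functions. Let $\sigma(\mathcal A)$ be the $\sigma$-field generated by these sequences. Their linear combinations form an algebra, and so are dense in $L^2\{\sigma(\mathcal A)\}$.

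**Lemma A1.** *For complexes $\mathcal A$ and $\mathcal B$, the fields $\sigma(\mathcal A)$ and $\sigma(\mathcal B)$ are independent given $\sigma(\mathcal A\cap\mathcal B)$.*

*Proof.* We show by induction on $|\mathcal A\setminus\mathcal B|$ that $E\{h\mid\sigma(\mathcal B)\}$ is $\sigma(\mathcal A\cap\mathcal B)$-measurable for $h\in L^2\{\sigma(\mathcal A)\}$. This is clear if $\mathcal A\subset\mathcal B$.

Otherwise choose a maximal $T\in\mathcal A\setminus\mathcal B$. Then $\mathcal A'=\mathcal A\setminus\{T\}$ is a complex, and no member of $\mathcal A'\cup\mathcal B$ contains $T$. By density we may take $h=\phi_Th'$, with $h'$ an $\mathcal A'$-product. Let $\partial T$ be the complex of proper subsets of $T$, and put $\phi^*=E\{\phi_T\mid\sigma(\partial T)\}$.

Let $\psi$ be an $(\mathcal A'\cup\mathcal B)$-product. Choose a linear combination $\phi'$ of $\partial T$-products within $\eta$ of $\phi^*$ in $L^2$. For each $m$, fix the coordinates outside $T$ so that the integral of $(\phi_T-\phi')\psi$ over $x_T$ is at least as large in absolute value as its full integral. This turns $\psi$ into a $\partial T$-product $\psi'$, and
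$$|E(\phi_T-\phi')\psi|\leq|E(\phi_T-\phi')\psi'|=|E(\phi^*-\phi')\psi'|\leq\eta .$$
Letting $\eta\to0$ gives $E(\phi_T-\phi^*)\psi=0$. Hence $h$ and $\phi^*h'$ have the same conditional expectation given $\sigma(\mathcal B)$. The induction hypothesis applies to $\phi^*h'$, which is $\sigma(\mathcal A')$-measurable. □

*Discretisation.* For an integer $M\geq1$, represent each continuous variable $x$ by a coarse coordinate $\lfloor Mx\rfloor$ and a fine coordinate $Mx-\lfloor Mx\rfloor$. These are independent under $\mu$. The 'scope' of $v\notin R$ consists of all coordinates of its rough arguments and the coarse coordinates of its smooth arguments.

The 'discretised model' averages each $f_v$, $v\notin R$, over the fine coordinates of its smooth arguments. The result is again a conditional density satisfying Assumption 1, and depends on observed coordinates only through its scope. Each $Q[T]$ changes by at most
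$$p^2L^pM^{-\alpha}.\tag{A1}$$

Suppose that $K^*<\infty$. Let $\mathcal C$ be the complex of sets of coordinates with at most $K^*M^p$ joint values. If $v,w\notin R$ are not joined by a bidirected edge of $G_{K^*}$, the intersection of their scopes belongs to $\mathcal C$. Define
$$\|h\|=\sup\Big|\int h\phi\,d\mu\Big|,$$
with the supremum over $\mathcal C$-products $\phi$.

Let $S_1,\ldots,S_s$ be the districts of $D\setminus R$ in $G_{K^*}$. Call $\psi_i$ 'admissible' if it is a product, over $v\in S_i$, of functions of the scope of $v$ that are bounded by $1$ in absolute value.

**Lemma A2.** *For every $\eta>0$ there is a $\delta>0$, depending only on $p$, $L$ and $\eta$, with the following property. Let $Q$ and $Q'$ come from two discretised models and let $\psi_1,\ldots,\psi_s$ be admissible. If*
$$\|\psi\,(Q[V\setminus R]-Q'[V\setminus R])\|\leq\delta\qquad(\psi=1,\psi_1,\ldots,\psi_s),$$
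*then*
$$\Big|\int\psi_1\cdots\psi_s\,(Q[D\setminus R]-Q'[D\setminus R])\,d\mu\Big|\leq\eta .$$

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$, in which $M$ and the numbers of levels may vary. Passing to a subsequence, we may fix the coordinates, scopes, complex $\mathcal C$, sets $D$ and $R$, and edges on $V$. Regard the sequences as random variables as above.

Write $\bar h=E\{h\mid\sigma(\mathcal C)\}$, and $h\approx h'$ if $\bar h=\bar h'$. This is equivalent to $\lim\|h_m-h_m'\|=0$. Integrating out a coordinate does not increase $\|\cdot\|$, because a partial integral of a $\mathcal C$-product is an average of $\mathcal C$-products. It therefore preserves $\approx$.

For $T\subset V\setminus R$, let $\mathcal A_T$ be the complex generated by $\mathcal C$ and the scopes of $T$. Sampling $J$ independent values of $U$, as in Maurey's argument, shows that $Q[T]$ is within $L^pJ^{-1/2}$ in $L^2(\mu)$ of $L^p$ times an average of $J$ $\mathcal A_T$-products. Thus $Q[T]$ is $\sigma(\mathcal A_T)$-measurable.

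Suppose that $T$ is partitioned into $T_1$ and $T_2$, with no bidirected edge of $G_{K^*}$ between them. Then $\mathcal A_{T_1}\cap\mathcal A_{T_2}=\mathcal C$. By (2) and Lemma A1, for bounded $\sigma(\mathcal A_{T_1})$-measurable $\psi$,
$$\overline{\psi Q[T]}=\overline{\psi Q[T_1]}\;\overline{Q[T_2]},\qquad \overline{Q[T_2]}\geq L^{-p},\tag{A2}$$
and likewise for $Q'$.

We claim that $Q[T]\approx Q'[T]$ implies the same relation for both $T_1$ and $T_2$. Use induction on $|T|$, the empty case being trivial. Choose $v\in T$ with no child in $T$; by symmetry suppose that $v\in T_1$. By (1), the relation holds for $T\setminus\{v\}$, and so by induction for $T_2$. Division in (A2), with $\psi=1$, gives it for $T_1$.

Now follow the reduction of $V\setminus R$ to $S_i$. Initially
$$Q[T]\approx Q'[T],\qquad\psi_iQ[T]\approx\psi_iQ'[T].$$
Step (a) preserves both relations by (1), since $\psi_i$ does not involve the deleted variable. Step (b) preserves them by the claim and (A2). Hence $\psi_iQ[S_i]\approx\psi_iQ'[S_i]$ for each $i$. Repeated use of (2) and Lemma A1 gives
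$$E\big(\psi_1\cdots\psi_s\,Q[D\setminus R]\big)=E\prod_i\overline{\psi_iQ[S_i]}.$$
The right side is the same for $Q'$, a contradiction. □

*Proof of Theorem* 1(i). We may assume that $K^*<\infty$ and $D\not\subset R$; if $D\subset R$, then (3) is known. We choose $\eta_0$, $\eta$, $\delta$ and $M$ in that order.

First decompose $\gamma$ by the greedy argument of Frieze & Kannan (1999). Start with the residual $\rho=\gamma$. Whenever $\int\rho\psi\,d\mu>\eta_0$ for some product $\psi=\psi_1\cdots\psi_s$ of admissible functions, subtract $\eta_0\psi$ from $\rho$. This reduces $\int\rho^2d\mu$ by at least $\eta_0^2$. The process therefore stops after $J\leq(2L)^{2p}\eta_0^{-2}$ steps, having selected $\psi^1,\ldots,\psi^J$.

In a discretised model, $L^{-p}Q[D\setminus R]$ is an average of such products. By (3),
$$\Big|\theta-\eta_0\sum_{j\leq J}\int\psi^j\,Q[D\setminus R]\,d\mu\Big|\leq L^p\eta_0.\tag{A3}$$

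Consider the known functions
$$\psi\phi\Big/\prod_{v\in R}f_v ,\tag{A4}$$
where $\psi$ is $1$ or one of the admissible factors $\psi_i^j$, and $\phi$ is a $\mathcal C$-product whose factors take values $\pm1$. They are bounded by $L^p$, and their expectations are $\int\psi\phi\,Q[V\setminus R]\,d\mu$. By multilinearity, these $\phi$ attain the supremum defining $\|\cdot\|$.

Take $\delta$ from Lemma A2, and take $M$ so large that (A1) is at most $\delta/4$. Suppose two models have the same randomised mechanisms and their expectations of (A4) all agree within $\delta/2$. Lemma A2 applies to their discretisations. By (A1) and (A3), their effects differ by at most
$$2L^p\eta_0+(2L)^{2p}\eta/\eta_0+2(2L)^pp^2L^pM^{-\alpha}.$$
This is at most $\varepsilon$ for choices depending only on $p$, $L$, $\alpha$ and $\varepsilon$.

There are at most $4^p$ sets in $\mathcal C$, so the number of functions (A4) is at most $(1+pJ)2^{4^pM^pK^*}$. By Hoeffding's inequality and a union bound, a sample of size at most $CK^*$ puts all their sample means within $\delta/8$ of their expectations with probability at least $1-\varepsilon$.

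Round the means to multiples of $\delta/8$. Report the effect of any model with the given randomised mechanisms whose expectations are within $\delta/4$ of the rounded values, and report $0$ if there is none. Rounding makes this choice measurable. On the stated event the true model qualifies, so the error is at most $\varepsilon$. □

*Proof of Theorem* 1(ii). The construction is a trigonometric version of the parity models of Shpitser & Pearl (2006), with random functions imitating the added hidden variables. Put
$$b=4p+2,\qquad B=b^{\,p3^p+1}.$$
Let $B^{2p}\leq t<K^*$, and let $(S,F)$ be a hedge in $G_t$.

*Step* 1: *Phases and cells.* Call $v$ 'large' if $k_v\geq B^2$. We divide the values of each variable into cells and give each value a phase $\vartheta_v$.

A variable that is not large has a single cell. The levels of a large discrete variable are divided into cells of size $B$ or $B+1$. In a cell of size $l$, the phases are the $l$ multiples of $2\pi/l$. For binary variables, the value $1$ has phase $0$. For a continuous variable, put $\vartheta_v=2\pi x_v$, and form $\lceil t\rceil$ equal cells according to the fractional part of $Bx_v$. These cells are invariant under translation by $1/B$ modulo $1$.

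The following properties are immediate.

(P1) For every integer $j$, $\int e^{\mathrm ij\vartheta_v}dx_v\geq0$, with equality for $j=\pm1$.

(P2) If $v$ is large and $0<|j|<B$, then $e^{\mathrm ij\vartheta_v}$ has mean zero on every cell.

*Step* 2: *Directed edges.* Start in $F\setminus D$ and follow children in $F$ until $S$ is reached. The last vertex $A_0$ of this path outside $D$ has a child in $D$, and so is a treatment. Assign to $A_0$, and to each vertex of $D\setminus\{Y\}$, one child $\mathrm{ch}(\cdot)$ in $D$, in agreement with this path. This gives a tree directed towards $Y$, in which the path from $A_0$ meets $S$.

For $v\in D$ put
$$\Delta_v=\vartheta_v-\sum_{u:\,\mathrm{ch}(u)=v}\vartheta_u,\qquad \Delta_S=\sum_{v\in S}\Delta_v .$$
Then $\sum_{v\in D}\Delta_v=\vartheta_Y-\vartheta_{A_0}$. For a small $\tau>0$, let $g_v=1+\tau\cos\Delta_v$ if $v\in D\setminus S$, and $g_v=1$ otherwise.

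Expanding the cosines gives
$$e^{\mathrm i\Delta_S}\prod_{v\in F}g_v=\sum_{j=1}^Jc_j\exp\Big(\mathrm i\sum_{v\in F}\Phi_{vj}\Big),\qquad J\leq3^p,\quad0<c_j\leq1,\tag{A5}$$
where $\Phi_{vj}$ is $\vartheta_v$ plus an integer combination of phases of parents of $v$, with coefficients at most $4$ in absolute value. To see this, subtract $\sum_{v\in F}\vartheta_v$ from each exponent. By the definition of a hedge, every phase that remains belongs to a vertex with a child in $F$. Assign it to one such child.

*Step* 3: *Bidirected edges.* Choose a bidirected spanning tree of $F$ that contains a spanning tree of $S$, and orient its edges arbitrarily. For each tree edge $e=\{v,w\}$ and each $j\leq J$, define an angle $\zeta_{ej}$ as follows.

If $e$ is an edge of $G$, let $\zeta_{ej}$ be an independent uniform angle carried by a common hidden parent. Otherwise $T_e=r(v)\cap r(w)$ has more than $B^{2p}$ joint levels, and so contains a large variable $z(e)$. Put
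$$\zeta_{ej}=\xi_{ej}+N_{ej}\vartheta_{z(e)}.$$
Here $\xi_{ej}$ is an arbitrary function of the cells of the variables in $T_e$, and the $N_{ej}$ are distinct members of $\{b,b^2,\ldots,b^{p3^p}\}$.

Let $\omega_{vj}$ be the sum of $\zeta_{ej}$ over edges leaving $v$, minus the sum over edges entering $v$. For $v\in S$, define $\omega_v^S$ in the same way, using $j=1$ and only the subtree on $S$.

*Step* 4: *Two families of models.* Fix a small $\kappa>0$. In the null family put
$$f_v=g_v+\sum_j\lambda_j\cos(\Phi_{vj}+\omega_{vj})\quad(v\in F),\qquad 2(\lambda_j/2)^{|F|}=\kappa c_j .$$
In the alternative family put
$$f_v=1+\lambda\cos(\Delta_v+\omega_v^S)\quad(v\in S),\qquad 2(\lambda/2)^{|S|}=\kappa .$$
All other mechanisms equal $g_v$. Since $F\cap R=\varnothing$, the randomised mechanisms are the same throughout.

Each cosine integrates to zero over $x_v$. If $v$ is not large, this follows from (P1). If $v$ is large, then on each cell the coefficient of $\vartheta_v$ is congruent to $1$ modulo $b$ and less than $B$ in absolute value, so (P2) applies.

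A smooth argument of $f_v$ belongs to no $T_e$ with $e$ incident to $v$. It therefore enters only through its phase, with coefficient at most $4$ in absolute value. Thus Assumptions 1–3 hold for every $\xi$, provided $\tau$ and $\kappa$ are small enough in terms of $p$ and $L$.

Suppose for the moment that all $\zeta_{ej}$ are independent uniform angles, and expand $\prod_vf_v$ into exponentials. A term survives averaging over these angles only if each $\zeta_{ej}$ has coefficient zero. In the null family, connectedness forces all vertices of $F$ to contribute $g_v$, or all to contribute an exponential with the same $j$ and sign. The same reasoning applies to $S$ in the alternative family. By (A5), both averages equal
$$(1+\kappa\cos\Delta_S)\prod_{v\in V}g_v.\tag{A6}$$

*Step* 5: *The effects.* For fixed $\xi$ we have $\theta=\{m(1)-m(0)\}/2$, where
$$m(a)=E_U\int\cos\vartheta_Y\prod_{v\in D}f_v\,\Big|_{x_A=a}\,d\mu .$$
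Expand the integrand into exponentials with exponents $\sum_zm_z\vartheta_z+\sum_{e,j}n_{ej}\zeta_{ej}$. Here $|m_z|<b$ and $|n_{ej}|\leq2$.

If $n_{ej}\neq0$ for an edge of $G$, the term vanishes on averaging over $U$. If $n_{ej}\neq0$ for an added edge, condition on all cells and put $z=z(e)$. The coefficient of $\vartheta_z$ is
$$m_z+\sum_{e',j':\,z(e')=z}n_{e'j'}N_{e'j'}.$$
It is nonzero, by successive reduction modulo $b$, and is less than $B$ in absolute value. The variable $z$ is large, so it is not a treatment, and the term vanishes by (P2). Therefore, for every $\xi$, we may calculate $m(a)$ as if the $\zeta_{ej}$ were independent and uniform.

In the null family the factor for $A_0\in F$ is absent, so only $\prod_{v\in D}g_v$ survives. Under these mechanisms a treatment can influence $Y$ only along the tree path from $A_0$. That path meets $S$, where $g_v=1$. Hence $\theta=0$.

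In the alternative family $m(a)$ has the additional term
$$\kappa\int\cos\vartheta_Y\cos\Delta_S\prod_{v\in D}g_v\,\Big|_{x_A=a}\,d\mu=\kappa\big(I_0+I_1e^{\mathrm i\vartheta_{A_0}}+I_{-1}e^{-\mathrm i\vartheta_{A_0}}\big).$$
Every contribution to $I_0$, $I_1$ and $I_{-1}$ is nonnegative, by (P1). The exponent $\vartheta_Y-\sum_{v\in D}\Delta_v=\vartheta_{A_0}$ occurs with coefficient $\frac14(\tau/2)^{|D\setminus S|}$. Thus
$$\theta=\kappa(I_1+I_{-1})\geq\tfrac14\kappa(\tau/2)^p=:\varepsilon_0 .$$

*Step* 6: *The samples.* Draw all values of all $\xi_{ej}$ independently and uniformly. This gives two mixture distributions for the sample. Suppose that, for every added tree edge $e$, no two observations agree in all the cells of $T_e$. The angles $\zeta_{ej}$ are then independent across observations, and both mixture densities equal the product of $n$ copies of (A6).

A joint cell of $T_e$ has $\mu$-measure at most $B^{2p}/t$, and the observed density is at most $L^p$. The total variation distance between the mixtures is therefore at most
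$$pn^2L^pB^{2p}/t .$$
If $K^*=\infty$, let $t\to\infty$. Otherwise take $c=(8pL^pB^{2p})^{-1/2}$ and $t=K^*/2$. The condition $1\leq n<c\sqrt{K^*}$ ensures that $t\geq B^{2p}$ and that the distance is at most $\frac14$. The two error probabilities of any test sum to at least one minus this distance.

The final assertion of the theorem follows by rejecting when $\hat\theta>\varepsilon_0/2$. □

*Proof of Theorem* 2. Let $S_1,\ldots,S_s$ now be the districts of $D\setminus R$ in $G^c$, and consider first a discretised model. Write $d$ for the vector of discrete variables and coarse coordinates, and $N$ for its number of values. A bar now denotes integration over all fine coordinates.

Scopes not joined in $G^c$ share no fine coordinate, so (A2) with $\psi=1$ holds exactly. Put $q=\overline{Q[V\setminus R]}$. The induction following (A2) expresses $\overline{Q[T]}$ in terms of $q$, for every set retained in a reduction or discarded in step (b). It uses only averages and divisions, whose number is bounded in terms of $p$.

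Let $z_i$ be the fine coordinates in the scopes of $S_i$. These sets are disjoint. Let $q_i(d,z_i)$ be the integral of $Q[V\setminus R]$ over the other fine coordinates. In the reduction to $S_i$, step (a) averages this function over one coordinate of $d$. Step (b) divides it by $\overline{Q[T_2]}$, where $T_2$ is the discarded set. Hence $Q[S_i]=\Lambda_i(q)q_i$ for a matrix $\Lambda_i(q)$ acting on the argument $d$, and
$$\theta=\int\gamma\prod_i\{\Lambda_i(q)q_i\}\,d\mu.\tag{A7}$$
For arrays $q$ with entries in $[L^{-p},L^p]$, these matrices are bounded and Lipschitz in $q$ in the supremum norm and its operator norm. The constants depend only on $p$ and $L$.

For an arbitrary model, let $\theta_M$ be the right side of (A7) computed from its own $q$ and $q_i$. By (A1), $|\theta_M-\theta|\leq CM^{-\alpha}$. Expanding the matrices writes $\theta_M$ as a sum of at most $N^{p+1}$ terms, each a product of matrix entries and
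$$N^{-1}\int\gamma(d,z)\prod_iq_i(d_i,z_i)\,dz.\tag{A8}$$

Expression (A8) is the expectation of a known function of $s$ independent observations. To construct it, integrate $\gamma/N$ over the fine coordinates outside $z_1,\ldots,z_s$, and take $z_i$ from the $i$th observation. Weight that observation by $N/\prod_{v\in R}f_v$ if its discrete coordinates equal $d_i$, and by zero otherwise. The entries of $q$ are the expectations of these same weights. All these functions are bounded by $CN^p$.

Estimate each expectation by averaging over disjoint groups of observations, truncate the estimate of $q$ to $[L^{-p},L^p]$, and substitute. Then
$$E|\hat\theta-\theta|\leq C\big(M^{-\alpha}+N^{2p+1}n^{-1/2}\big).$$
Since $N=O(M^p)$, a suitable $M$ gives $\beta=\alpha/\{2\alpha+2p(2p+1)\}$. If no argument is smooth, discretisation changes nothing. The first term is then absent, and we take $M=1$. □

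*Proof of Theorem* 3. For $t\geq k$ no edge is added. The districts of $D$ are then single vertices, and there is no hedge, because the child of $A_e$ lies outside the connected component of $A_e$. For $t<k$ the $W_i$ form one district, and adding any $A_e$ gives a hedge. Thus $K^*=k$.

Let $\mathrm{in}(i)$ and $\mathrm{out}(i)$ be the sets of edges of $H$ whose larger and smaller endpoint, respectively, is $i$.

*Upper bound.* Fix $a$ and $w=(w_1,\ldots,w_m)$. Let $q_i(z)=\operatorname{pr}\{W_i=w_i\mid Z=z,\mathrm{do}(A=a)\}$ and $\pi(z)=\operatorname{pr}(Z=z)$. The $W_i$ have disjoint sets of hidden parents, so
$$\operatorname{pr}\{W=w\mid\mathrm{do}(A=a)\}=\sum_z\pi(z)\prod_iq_i(z).\tag{A9}$$
Since $f_Y$ is known, it suffices to estimate (A9).

Fix a proper colouring of $H$ with classes $J_1,\ldots,J_\chi$. Let $\rho_l$ be the probability that $A_e=a$ for all $e\in\bigcup_{i\in J_l}\mathrm{in}(i)$. Let $\Omega_l$ be the event that this holds and that $W_i=w_i$ for all $i\in J_l$. The hidden parents of these treatments are not parents of any $W_i$ with $i\in J_l$. Therefore
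$$\operatorname{pr}(\Omega_l\mid Z=z)=\rho_l\prod_{i\in J_l}q_i(z).$$

It follows that the kernel
$$\pi(Z_1)^{1-\chi}\,I(Z_1=\cdots=Z_\chi)\prod_{l=1}^{\chi}I(\text{observation }l\text{ lies in }\Omega_l)$$
has expectation $\prod_l\rho_l$ times (A9). Two copies that share $s\geq1$ observations have product moment at most $Ck^{s-1}$. The corresponding $U$-statistic thus has variance at most
$$C\sum_{s=1}^{\chi}k^{s-1}n^{-s}.$$
This is as small as we please when $n$ is a large multiple of $k^{1-1/\chi}$. Each $\rho_l$ is at least $(2L)^{-p}$ and is estimated by a sample proportion.

*Lower bound.* Code binary variables as $\pm1$. Let $Z$ be uniform and let the $U_e$ be uniform signs. Given signs $\xi_i(z)$, put
$$f_{A_e}=1+\tau a_eu_e,\qquad f_Y=1+\tau y\prod_iw_i,$$
$$f_{W_i}=1+\lambda w_i\xi_i(z)\prod_{e\in\mathrm{out}(i)}(1+u_e/\tau)\prod_{e\in\mathrm{in}(i)}(1-a_e).$$
Assumption 1 holds if first $\tau$ and then $\lambda$ are chosen small. Averaging over $U$ gives the observed density
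$$f_Y\prod_i\Big\{1+\lambda w_i\xi_i(z)\prod_{e\in\mathrm{out}(i)}(1+a_e)\prod_{e\in\mathrm{in}(i)}(1-a_e)\Big\}.$$
Since $(1+a_e)(1-a_e)=0$, a monomial $\prod_{i\in J}\xi_i(z)$ occurs only if $J$ is an independent set of $H$.

For $\sigma=\pm1$, draw the signs uniformly subject to $\prod_i\xi_i(z)=\sigma$, independently over $z$. Setting all treatments to $+1$ gives $E(Y)=0$. Setting them to $-1$ gives $E(Y)=\sigma\tau\lambda^m2^{h}$, where $h$ is the number of edges of $H$. The two priors therefore give effects that differ by a positive constant.

A monomial in $\xi_1(z),\ldots,\xi_m(z)$ has different expectations under the two priors only if every index occurs an odd number of times. Fewer than $\chi$ independent sets cannot cover all indices. The two mixture densities thus agree unless some value of $Z$ occurs at least $\chi$ times. That event has probability at most $n^\chi k^{1-\chi}$, which is at most $\frac14$ when $n\leq\frac12k^{1-1/\chi}$. The testing argument used for Theorem 1(ii) completes the proof. □

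## References

Bhattacharya, R., Nabi, R. & Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *J. Mach. Learn. Res.* **23**(295), 1–76.

Bhattacharyya, A., Gayen, S., Kandasamy, S., Maran, A. & Vinodchandran, N. V. (2020). Learning and sampling of atomic interventions from observations. In *Proc. 37th Int. Conf. Machine Learning*.

Elek, G. & Szegedy, B. (2012). A measure-theoretic approach to the theory of dense hypergraphs. *Adv. Math.* **231**, 1731–72.

Frieze, A. & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220.

Garey, M. R., Johnson, D. S. & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theor. Comp. Sci.* **1**, 237–67.

Huang, Y. & Valtorta, M. (2006). Pearl's calculus of intervention is complete. In *Proc. 22nd Conf. Uncertainty in Artificial Intelligence*.

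Jung, Y., Tian, J. & Bareinboim, E. (2021). Estimating identifiable causal effects through double machine learning. In *Proc. 35th AAAI Conf. Artificial Intelligence*.

Maclaren, O. J. & Nicholson, R. (2019). What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826.

Molina, J., Rotnitzky, A., Sued, M. & Robins, J. M. (2017). Multiple robustness in factorized likelihood models. *Biometrika* **104**, 561–81.

Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

Robins, J. M., Scheines, R., Spirtes, P. & Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* **90**, 491–515.

Shah, R. D. & Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514–38.

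Shpitser, I. & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proc. 21st Nat. Conf. Artificial Intelligence*.

Tao, T. (2007). A correspondence principle between (hyper)graph theory and probability theory, and the (hyper)graph removal lemma. *J. Anal. Math.* **103**, 1–45.

Tian, J. & Pearl, J. (2002). A general identification condition for causal effects. In *Proc. 18th Nat. Conf. Artificial Intelligence*.

Zeng, Z., Balakrishnan, S., Han, Y. & Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
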